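# Deferred Assignment in Online Equity Promotion, and the Matroids with Near-Optimal Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equity in online resource allocation when each requester must be accepted or rejected on arrival, but the serving site may be chosen at the end. Arrivals are independent Poisson processes with known, possibly time-varying rates. Suppose a clairvoyant can serve a $1-\varepsilon$ fraction of every group in expectation. We show that an online policy can serve a $1-O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ fraction of every group, on every network and for overlapping groups. Under immediate assignment, the loss is known to stay constant as $\varepsilon\to0$. We also show that a polylogarithmic loss is unavoidable when rates vary over time.

Our method applies to all matroids and leads to a characterization. A sequence of matroids admits $(1-o(1))$-competitive prophet inequalities for independent values, in adversarial or in random order, if and only if its correlation gap tends to $1$.

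## 1 Introduction

An agency distributing vaccines makes two decisions about each requester: whether to serve that person, and where. Equity depends only on the first. The model of Xu and Xu [XX22] requires both on arrival, and their hardness example exploits this. A clairvoyant serves almost everybody in that example, yet every online policy misses a $2-\sqrt3-o(1)$ fraction of some group. Flexible requesters get tied to sites that inflexible requesters need later.

We ask whether this is the only obstacle. Suppose the agency promises service at once and names the site later. If a clairvoyant can nearly meet the targets, can an online policy do so too? We measure the loss by the absolute gap to the target, as suggested at the end of [XX22]. The answer is yes, but the online gap can be exponentially larger than the clairvoyant's. Our model has three components.

**Graph.** A bipartite graph joins sites $i$, with integer capacities $b_i\ge1$, to requester types $j$. Every type has a neighbor. A collection $\mathcal G$ of possibly overlapping groups of types is given.

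**Arrival process of demand agents.** Types arrive by independent Poisson processes with known rates that may vary over time. The expected number of type-$j$ arrivals is $\lambda_j>0$. Each requester is irrevocably accepted or rejected on arrival. The accepted requesters must be jointly assignable to adjacent sites within the capacities. The assignment is made at the end. We call this *deferred assignment*.

**Equity metrics.** Let $X_g$ be the number of served members of group $g$, and let $\lambda(g)=\sum_{j\in g}\lambda_j$. The *shortfall* of a policy is
$$\max_{g\in\mathcal G}\ \big(1-\mathbb E[X_g]/\lambda(g)\big).$$
The preset target ratios of [XX22] are handled by first thinning the arrivals; see the remarks after Theorem 1.

**Other related works.** For immediate assignment and constant rates, [XX22, MXX20] give the ratio $1-1/e$, with improvements under large capacities or scarce supply. The optimal ratio is now known to be $1-e^{1-e}$ without weights [DFM26]. With weights on arrivals it lies between about $0.70042$ and $0.70131$ [FM26].

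Deferred assignment turns the problem into selection under a matroid constraint. Over all matroids, the optimal prophet inequality has ratio $1/2$ [KW12], as does the optimal online contention resolution scheme [LS18]. Ratios tending to $1$ are known for $k$-uniform matroids [Ala14]. Alon et al. [AGP+25] ask which conditions give a $(1-\varepsilon)$-competitive prophet inequality. They prove that large girth does not suffice and that being a $k$-fold union does. The correlation gap governs *offline* contention resolution [CVZ14, HKLV23]. It is also attainable by an algorithm that chooses the arrival order [Yan11].

Our policy combines thinning with greedy selection in a chain of minors, as in [FSZ16]. The chain comes from the principal partition, which Soto [Sot13] used for secretary problems. The passage from weights to individual guarantees is the usual duality argument [CVZ14, LS18].

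### 1.1 Preliminaries and main contributions

**Matroids.** Let $M$ be a matroid on a finite set $N$, with rank $r$ and span $\operatorname{cl}$. For a vector $x$, write $x(S)=\sum_{e\in S}x_e$ and $|x|=x(N)$. The convex hull of the independent sets is $P(M)=\{x\ge0: x(S)\le r(S)\text{ for all }S\}$ [Edm70].

The random set $R(x)$ of *active* elements contains each $e$ independently with probability $x_e$. Put
$$p_e(x)=\Pr[e\in\operatorname{cl}(R(x)\setminus e)],\qquad \nu(x)=|x|-\mathbb E\,r(R(x)),\qquad \varepsilon(M)=\max_{0\ne x\in P(M)}\frac{\nu(x)}{|x|}.$$
The *correlation gap* of $M$ is $1-\varepsilon(M)$. Its definition involves no arrival order.

**Competitive ratio.** In the prophet problem, elements have independent nonnegative values with known distributions. They arrive one at a time, and a policy irrevocably selects an independent set. It is *$c$-competitive* if its expected value is at least $c$ times the expected optimum.

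An *online contention resolution scheme* (OCRS) for $x\in P(M)$ selects an independent subset of $R(x)$ online. It is *$c$-selectable* if it accepts each active element with probability at least $c$. An *almighty adversary* chooses the order knowing all random outcomes. If every $x\in P(M)$ has a $c$-selectable OCRS, then $M$ has a $c$-competitive prophet inequality against the same adversary [FSZ16].

**Main contributions.** For $0<\varepsilon\le e^{-3}$ and $\ell=\ln(1/\varepsilon)$, let
$$\varphi(\varepsilon)=\frac9\ell+\frac{3\ln\ell}{\ell-\ln\ell}=O\!\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right).$$

We rely on the following inequality. It says that a random set which spans many independent directions must also span much of its own probability mass. The proofs of Lemma 1 and Theorem 3 are in the appendix.

**Lemma 1.** *For every matroid, every $z\in[0,1]^N$ and every $y\in P(M)$,*
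$$\sum_e y_e\Pr[e\in\operatorname{cl}R(z)]\le3\sqrt{|y|\cdot\mathbb E\big[z(\operatorname{cl}R(z))\big]}.$$

Our first result concerns equity on an arbitrary network.

**Theorem 1.** *If a clairvoyant has shortfall at most $\varepsilon\le e^{-4}$, then some online policy with deferred assignment has shortfall at most $\varphi(2\varepsilon)+\varepsilon$. The policy uses only the totals $\lambda_j$, and the guarantee holds however the rates vary over time.*

**Remarks.** The objective of [XX22] is $\min_g\mathbb E[X_g]/(\mu_g\sum_j\lambda_j)$ for target ratios $\mu_g$. Their benchmark LP has a value $s^*$ that bounds the clairvoyant optimum from above. It also gives service amounts $x_j^*\le\lambda_j$ with $x^*(g)\ge s^*\mu_g\sum_j\lambda_j$.

Assume $s^*>0$, and keep each type-$j$ arrival with probability $x_j^*/\lambda_j$. If the clairvoyant's shortfall on this thinned stream is at most $\varepsilon$, Theorem 1 gives competitive ratio $1-\varphi(2\varepsilon)-\varepsilon$. So the ratio tends to $1$ whenever the network can absorb the thinned demand, even if every site has capacity one.

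Our second result answers the question of Alon et al. for matroids, in the limit of ratio $1$.

**Theorem 2.** *Let $M$ be any finite matroid.*

*(a) If $\varepsilon(M)\le\varepsilon$ with $0<\varepsilon\le e^{-3}$, then every $x\in P(M)$ has a $(1-\varphi(\varepsilon))$-selectable OCRS against an almighty adversary.*

*(b) If $M$ has a $(1-\eta)$-competitive prophet inequality in uniformly random order, with $0<\eta<1$, then $\varepsilon(M)\le8\eta^{1/8}$.*

*Hence, for a sequence of matroids, the following quantities either all tend to $1$ or none does: the correlation gap, the optimal OCRS selectability, the optimal prophet ratio in adversarial order, and the optimal prophet ratio in random order.*

Finally, the logarithmic dependence in Theorem 1 is necessary.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, some instance with time-varying rates has the following properties. Every type has two neighbors, and the clairvoyant's shortfall is at most $\varepsilon$. Every online policy with deferred assignment has shortfall at least*
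$$\frac{c}{\big(\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)\big)^2}.$$

Thus, to guarantee online shortfall $\delta$ on all instances, a clairvoyant shortfall of $\exp(-\delta^{-\Theta(1)})$ is necessary and sufficient.

These results are asymptotic. The bound $\varphi(\varepsilon)$ drops below $1$ only near $\varepsilon=10^{-9}$, and the rates in [Ala14, AGP+25] are better on their special classes. We make no claim about running time.

## 2 A chain-based policy for the general case

Differentiating gives $\partial\nu/\partial x_e=p_e(x)$, which is nondecreasing in $x$. Hence
$$\nu(z+y)\ge\sum_e y_e\,p_e(z)\qquad\text{whenever }z,y\ge0\text{ and }z+y\in[0,1]^N.\tag{1}$$

We first treat weighted elements. Let $M$ be loopless, and fix $x\in[0,1]^N$ and weights $w\ge0$. Put $a_e=w_ex_e$ and $W=|a|$. Elements with $a_e=0$ are deleted and always rejected.

Start from $F_0=\emptyset$. While $F_{i-1}\ne N$, choose $F_i\supsetneq F_{i-1}$ maximizing
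$$\frac{a(F_i\setminus F_{i-1})}{r(F_i)-r(F_{i-1})}.$$
Give every $e\in F_i\setminus F_{i-1}$ this ratio as its *density* $d_e$. Every maximizer equals its own span, so the denominators are positive. Successive ratios do not increase.

Let $F(t)=\{e:d_e>t\}$, which is one of the sets $F_i$. The construction gives
$$r(F(t))=\sum_{e\in F(t)}\frac{a_e}{d_e},\qquad a(S)\le t\cdot r_{M/F(t)}(S)\quad\text{for all }S\subseteq N\setminus F(t).\tag{2}$$

> **Algorithm 1: A chain-based policy (CHAIN).**
>
> **Offline phase.**
> 1. Set $\delta=1/\ln(1/\varepsilon)$ and $K=\delta/\varepsilon$, so that $K\ge2$.
> 2. Draw $U$ uniformly from $[0,1)$, and set $t_k=K^{k+U}$ for $k\in\mathbb Z$.
> 3. Let $B_k=\{e:\ t_{k-1}<d_e\le\delta^3t_k,\ w_e\ge\delta d_e\}$, and let $M_k$ be the restriction of $M/F(t_k)$ to $B_k$.
>
> **Online phase.** When an active element $e$ arrives:
> 1. Reject $e$ if it lies in no block $B_k$. Otherwise *keep* it with probability $1-\delta$.
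> 2. Accept a kept $e\in B_k$ if, together with the previously accepted elements of $B_k$, it is independent in $M_k$.

All blocks with index above $k$ lie inside $F(t_k)$, so the accepted set is independent in $M$.

Toss the keeping coins in advance, and let $R_k$ be the set of kept active elements of $B_k$. Call $e\in B_k$ *safe* if its coin says keep and $R_k\setminus e$ does not span it in $M_k$. A safe active element is accepted in every arrival order. Safety of $e$ is independent of whether $e$ is active. Let $\sigma_e$ be the probability that $e$ is safe.

**Lemma 2.** *Let $0<\varepsilon\le e^{-3}$, and suppose that one of the following holds.*

*(A) Every $x_e\le\varepsilon$, and some random independent subset of $R(x)$ has inclusion probabilities $\bar x$ with $\sum_ew_e(x_e-\bar x_e)\le\varepsilon W$.*

*(B) $x\in P(M)$ and $\varepsilon(M)\le\varepsilon$.*

*Then $\sum_ea_e\sigma_e\ge(1-\varphi(\varepsilon))W$.*

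*Proof.* In case (B), put $\bar x=x$. In both cases $\bar x\in P(M)$ and $\bar x\le x$.

*Elements outside the blocks.* By (2),
$$\sum_e\bar x_ed_e=\int_0^\infty\bar x(F(t))\,dt\le\int_0^\infty r(F(t))\,dt=W.$$
So the elements with $w_e<\delta d_e$ have total $a$-weight at most $(\varepsilon+\delta)W$. Any other element misses the blocks only if $\delta^3t_k<d_e\le t_k$ for some $k$. This has probability at most $3\ln(1/\delta)/\ln K$. The coins lose at most a further $\delta W$.

*Conflicts inside the blocks.* Fix $U$. For $e\in B_k$, let $q_e$ be the probability that $R_k\setminus e$ spans $e$ in $M_k$. We show that $\sum_k\sum_{e\in B_k}a_eq_e\le6\delta W$. Define
$$\Delta_k=t_k\big[\,r(F(t_k))+(x-\bar x)(B_k)+\varepsilon\,x(B_k)\,\big].$$
By (2) and $K\ge2$,
$$\sum_kt_k\,r(F(t_k))=\sum_e\frac{a_e}{d_e}\sum_{k:\,t_k<d_e}t_k\le2W.$$
On $B_k$ we have $w_e\ge\delta t_k/K=\varepsilon t_k$. So each of the other two terms sums over $k$ to at most $W$, and
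$$\sum_k\Delta_k\le4W.\tag{3}$$

Fix $k$. On $B_k$, set $y=a/(\delta^3t_k)$ and $z=(1-\delta)x$, and set both to zero elsewhere. Apply (2) at $t=\delta^3t_k$. Contracting the smaller set $F(t_k)$ can only increase ranks, so $y\in P(M_k)$ and hence also $y\in P(M)$.

Let $\nu_k$ denote the function $\nu$ of the matroid $M_k$. Contracting $F(t_k)$ lowers any rank by at most $r(F(t_k))$. Thus $\nu_k\le\nu+r(F(t_k))$ on vectors supported on $B_k$.

In case (A), we have $\mathbb E\,r(R(x)\cap B_k)\ge\bar x(B_k)$. So (1), applied in $M_k$, gives
$$\delta\sum_{e\in B_k}x_eq_e\le\nu_k(x|_{B_k})\le(x-\bar x)(B_k)+r(F(t_k)).$$
The expected $z$-mass spanned by $R_k$ in $M_k$ is therefore at most $\sum_ez_e(q_e+z_e)\le\Delta_k/(\delta t_k)$. Lemma 1 in $M_k$ now yields
$$\sum_{e\in B_k}a_eq_e\le3\delta^3t_k\sqrt{\frac{a(B_k)}{\delta^3t_k}\cdot\frac{\Delta_k}{\delta t_k}}=3\delta\sqrt{a(B_k)\,\Delta_k}.$$
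By Cauchy–Schwarz and (3), these terms sum to at most $6\delta W$.

In case (B), convexity gives $z+\delta y\in P(M)$. By (1),
$$\delta\sum_ey_eq_e\le\nu_k(z+\delta y)\le\varepsilon x(B_k)+\varepsilon\delta|y|+r(F(t_k)).$$
Thus $\sum_{e\in B_k}a_eq_e\le\delta^2\Delta_k+\varepsilon a(B_k)$. These terms also sum to at most $6\delta W$.

Since $\varepsilon\le\delta$, the total loss is at most $\big(9\delta+3\ln(1/\delta)/\ln K\big)W=\varphi(\varepsilon)W$. ∎

Call the list of nonempty blocks and their contracted sets a *plan*. There are finitely many plans.

**Lemma 3.** *Let $0<\varepsilon\le e^{-3}$, and let $\mathcal G$ be a family of subsets $g\subseteq N$ with $x(g)>0$. Suppose that (B) holds. Alternatively, suppose that every $x_e\le\varepsilon$ and that some random independent subset of $R(x)$ has $\bar x(g)\ge(1-\varepsilon)x(g)$ for all $g$. Then some distribution over plans satisfies*
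$$\sum_{e\in g}x_e\sigma_e\ge(1-\varphi(\varepsilon))\,x(g)\qquad\text{for all }g\in\mathcal G.$$

*Proof.* For a distribution $\pi$ on $\mathcal G$, set $w_e=\sum_{g\ni e}\pi_g/x(g)$. Then $W=1$ and Lemma 2 applies. So some plan has $\sum_g\pi_g\sum_{e\in g}x_e\sigma_e/x(g)\ge1-\varphi(\varepsilon)$. The minimax theorem for this finite game gives the claim. ∎

**Proof of the main Theorem 1.** Give each arrival an independent uniform label in $\{1,\dots,Q\}$, and let $N$ be the set of (type, label) pairs. Call a set of pairs independent if one requester from each pair can be served simultaneously. This defines a loopless transversal matroid.

A pair is active if it arrives at least once. The pairs $e$ of type $j$ are active independently, with probability $x_e=1-e^{-\lambda_j/Q}$. Choose $Q$ so large that $x_e\le\varepsilon$ and $Qx_e\ge(1-\varepsilon)\lambda_j$ for every $j$. View each group as a set of pairs.

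The pairs represented among the clairvoyant's served requesters form an independent subset of $R(x)$. Group $g$ has $\lambda(g)-x(g)$ repeated arrivals in expectation, so $\bar x(g)\ge\mathbb E[X_g]-(\lambda(g)-x(g))$. Therefore
$$x(g)-\bar x(g)\le\varepsilon\lambda(g)\le2\varepsilon\,x(g).$$

Apply Lemma 3 with $2\varepsilon$. Run the resulting random plan on the first arrival of each pair, and reject repeats. In expectation, group $g$ receives at least $(1-\varphi(2\varepsilon))\,x(g)\ge(1-\varphi(2\varepsilon)-\varepsilon)\,\lambda(g)$. ∎

## 3 A characterization: matroids with near-optimal prophet inequalities

Part (a) of Theorem 2 will follow from Lemma 3. For part (b), fix $0\ne x\in P(M)$ and delete the elements with $x_e=0$. For $t\in[0,1]$, write $p_e(t)=p_e(tx)$ and
$$m(t)=\sum_ex_ep_e(t),\qquad u(t)=\sum_ex_e\min\{p_e(t),1-p_e(t)\}.$$
Then $\nu(x)=\int_0^1m(t)\,dt$. The function $u$ measures how unpredictable it is whether an element is spanned. We show that a good prophet inequality makes $u$ small, and that a small $u$ makes $m$ small.

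**Lemma 4.** *If $M$ has a $(1-\eta)$-competitive prophet inequality in random order, then $\int_0^1u(t)\,dt\le9\sqrt\eta\,|x|$.*

*Proof.* Let $v_e$ be uniform on $(0,1)$ with probability $x_e$, and zero otherwise. Put $S_t=\{f:v_f>t\}$, and let $\theta_e$ be the least $t\ge0$ with $e\notin\operatorname{cl}(S_t\setminus e)$. Then $\theta_e$ is independent of $v_e$, and $\Pr[\theta_e>t]=p_e(1-t)$.

Almost surely, the greedy optimum is $O=\{e:v_e>0,\ v_e\ge\theta_e\}$. Let $A$ be the policy's selection, which we may assume contains only positive values.

Fix $t>0$, and consider two kinds of elements.

- Each $e\notin A$ with $\theta_e\le t<v_e$ lies outside the span of the rest of $S_t$. All of these can be added to $A\cap S_t$ while keeping it independent.
- The elements $e\in A$ with $v_e\le t<\theta_e$, together with $A\cap S_t$, form an independent subset of $\operatorname{cl}(S_t)$.

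So there are at most $r(S_t)-|A\cap S_t|$ elements of each kind. Integrating over $t$ gives
$$\sum_{e\in A\triangle O}|v_e-\theta_e|\le2\,(v(O)-v(A)).$$
The right side has expectation at most $\eta|x|$, because $\mathbb E\,v(O)\le|x|/2$. In expectation, at most $2\gamma|x|$ elements have $v_e>0$ and $|v_e-\theta_e|\le\gamma$. Taking $\gamma=\sqrt{\eta/2}$, we get
$$\mathbb E|A\triangle O|\le2\gamma|x|+\eta|x|/\gamma\le3\sqrt\eta\,|x|.$$

Now run the policy again on the same values, with fresh coins and in the reverse order. Its output $A'$ obeys the same bound.

Condition on the order and on $v_e=t>0$. The events $e\in A$ and $e\in A'$ are then independent, since they depend on disjoint sets of values and coins. If the first has probability $\beta$, they disagree with probability at least $\min\{\beta,1-\beta\}$. The event $e\notin O$ has probability $p=p_e(1-t)$. Under this conditioning,
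$$\min\{p,1-p\}\le\Pr[e\in A\triangle A']+\Pr[e\in A\triangle O]\le2\Pr[e\in A\triangle O]+\Pr[e\in A'\triangle O].$$
Multiply by $x_e$, average over $t$ and the order, and sum over $e$. ∎

**Lemma 5.** *For $0<\gamma<1$ and $0\le t\le1-\gamma$,*
$$(1-t)\,m(t)\le\frac3\gamma\,u(t+\gamma)+m(t+\gamma)-m(t).$$

*Proof.* Put $s=t+\gamma$ and $S=\{e:p_e(s)>1/2\}$. Couple $R_t=R(tx)\subseteq R_s=R(sx)$ coordinate by coordinate. Independently, draw a random independent set $Y$ with inclusion probabilities $x$. This is possible because $x\in P(M)$. Define
$$Y^+=Y\cap S\cap\operatorname{cl}(R_t),\qquad C=\{f\in R_t\setminus S:\ f\notin\operatorname{cl}((R_t\setminus f)\cup Y^+)\}.$$
The disjoint union $Y^+\cup C$ is independent and lies in $\operatorname{cl}(R_t)$. Hence $|Y^+|+|C|\le|R_t|$, and taking expectations gives
$$\sum_{e\in S}x_ep_e(t)\le t\,x(S)+\sum_{f\notin S}\Pr[f\in R_t\setminus C].\tag{4}$$

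Fix $f\notin S$. Condition on $f\in R_t$ and on $R'=R_t\setminus f$. We claim that
$$\Pr[f\notin C]\le\frac2\gamma\Pr[f\in\operatorname{cl}(R_s\setminus f)].$$
This is clear if $f\in\operatorname{cl}(R')$. Otherwise, let $Z=\operatorname{cl}(R'\cup f)\setminus(\operatorname{cl}(R')\cup f)$. The event $f\notin C$ requires $Y$ to meet $Z$, which has probability at most $\min\{1,x(Z)\}$.

On the other hand, each $e\in Z$ lies in $R_s$ independently, with probability at least $\gamma x_e$. Any one of them spans $f$ together with $R'$. So the probability on the right is at least $1-e^{-\gamma x(Z)}\ge(\gamma/2)\min\{1,x(Z)\}$. This proves the claim.

Split $u(s)=u_1+u_2$, where $u_1=\sum_{e\in S}x_e(1-p_e(s))$ and $u_2=\sum_{e\notin S}x_ep_e(s)$. By the claim, the last sum in (4) is at most $2u_2/\gamma$. The left side of (4) is at least $x(S)-u_1-(m(s)-m(t))$. Thus
$$(1-t)\,x(S)\le u_1+2u_2/\gamma+m(s)-m(t).$$
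The lemma follows because $m(t)\le m(s)\le x(S)+u_2$. ∎

**Proof of the main Theorem 2.** For (a), delete the elements with $x_e=0$, which include all loops. Apply Lemma 3 under (B), with singleton groups. Every element is then safe with probability at least $1-\varphi(\varepsilon)$, and safety does not depend on the order.

For (b), integrate Lemma 5 over $[0,1-\gamma]$ and use $0\le m\le|x|$. The difference $m(t+\gamma)-m(t)$ contributes at most $\gamma|x|$. The omitted interval $[1-\gamma,1]$ contributes at most $\gamma|x|$ to $\int(1-t)m$. By Lemma 4,
$$\int_0^1(1-t)\,m(t)\,dt\le\Big(\frac{27\sqrt\eta}{\gamma}+2\gamma\Big)|x|.$$
Given $\int_0^1m=\nu(x)$ and $0\le m\le|x|$, the left side is smallest when all the mass of $m$ sits next to $t=1$. It is therefore at least $\nu(x)^2/(2|x|)$. With $\gamma=\eta^{1/4}$ we obtain $(\nu(x)/|x|)^2\le58\,\eta^{1/4}$, which proves (b).

An OCRS gives a prophet inequality in adversarial order, and hence in random order. Together with (a) and (b), this gives the stated equivalence. ∎

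## 4 Conclusion and future directions

With deferred assignment, a vanishing clairvoyant shortfall implies a vanishing online shortfall on every network. Among matroids, the correlation gap decides whether near-optimal prophet inequalities exist.

Several questions remain open. The exponent of $\log(1/\varepsilon)$ in Theorems 1 and 3 lies between $1$ and $2$. Theorem 3 uses time-varying rates, so constant rates may allow a better bound. We do not know whether Theorem 2(a) holds with a polynomial rate. We have also not determined the worst-case competitive ratio of deferred assignment when $\varepsilon$ is a constant.

## Appendix A: Proof of Lemma 1

By concavity of the square root, it suffices to treat the indicator vector of an independent set $Y$, of size $n\ge1$. Put $R=R(z)$, $X=|Y\cap\operatorname{cl}R|$ and $\Lambda=z(\operatorname{cl}R)$.

Fix an order on $N$. For $T\subseteq Y$, call $e$ *$T$-dependent* if it is spanned by $T$ and the elements of $R$ that precede it. Let $D_T$ count the $T$-dependent elements of $R$. Let $Z_T$ be the $z$-mass of all $T$-dependent elements of $N$.

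Whether $e$ is $T$-dependent is decided by earlier coordinates. For $b\ge1$ we have $1+(b-1)z_e\le e^{(b-1)z_e}$. Revealing the coordinates in order therefore gives
$$\mathbb E\big[b^{D_T}e^{-(b-1)Z_T}\big]\le1.$$

Suppose $T\subseteq\operatorname{cl}R$. Then $Z_T\le\Lambda$. Also $|T|+|R|-D_T=r(T\cup R)=r(R)\le|R|$, so $D_T\ge|T|$. Hence
$$\mathbb E\big[\mathbf 1\{T\subseteq\operatorname{cl}R\}\,e^{-(b-1)\Lambda}\big]\le b^{-|T|}.$$
Summing over $T\subseteq Y$ gives $\mathbb E[2^Xe^{-(b-1)\Lambda}]\le(1+1/b)^n$. By Jensen's inequality,
$$(\ln2)\,\mathbb EX\le b\,\mathbb E\Lambda+n/b.$$
If $0<\mathbb E\Lambda\le n$, take $b=\sqrt{n/\mathbb E\Lambda}$ and use $2/\ln2<3$. If $\mathbb E\Lambda=0$, let $b\to\infty$. If $\mathbb E\Lambda>n$, use $X\le n$. ∎

## Appendix B: Proof of Main Theorem 3

Requesters arrive in waves of shrinking size, and each wave links the sites used by the next. The first waves slightly reduce the room left for the last one. A clairvoyant undoes this by rejecting an exponentially small fraction of the early waves. An online policy cannot tell in time whom to reject.

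Let $\chi_k=2(k+1)/(k+2)$. Then $\chi_0=1$ and $\chi_k=1/(1-\chi_{k-1}/4)$.

**Example 1.** Fix $h\ge2$, and put $H=2h$, $C_0=6000$ and $\alpha=1/(4C_0h)$. There are disjoint sets $V_0,\dots,V_H$ of unit-capacity sites, with $|V_k|=n_k=4^{H-k}n$. There is also a *pool* site of capacity $P=\lceil\alpha^2n\chi_h/2\rceil$.

Waves $1,\dots,H+1$ arrive in consecutive time intervals, and each wave is a group.

- For $k\le H$, wave $k$ has one type for each pair in $V_{k-1}\times V_k$. The type is adjacent to those two sites and has mean $1/n_{k-1}$. The wave has expected size $n_k$.
- Wave $H+1$ has one type of mean $\alpha$ for each $v\in V_H$. The type is adjacent to $v$ and to the pool.

View wave $k\le H$ as a random multigraph $G_k$ on the sites. Asymptotic notation refers to $n\to\infty$ with $h$ fixed, uniformly over policies.

**Lemma 6.** *(i) The expected number of cycles in $G_1\cup\dots\cup G_H$ is $O(1)$.*

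*(ii) The components $C$ of $G_{h+1}\cup\dots\cup G_H$ satisfy $\mathbb E\sum_C|C\cap V_H|^2\le n\chi_h$.*

*(iii) For $v\in V_k$, let $S$ count the sites of $V_k$ in the component of $v$ in $G_1\cup\dots\cup G_k$. Then $\mathbb Ee^{S/50}\le9/8$. Consequently $\mathbb ES^2\le C_0$ and $\mathbb E[S;\,S>T]\le113e^{-T/100}$.*

*Proof.* Consider the symmetric matrix of edge means. On the normalized indicator vectors of the sets $V_k$, it acts as a tridiagonal matrix $\Gamma$ with zero diagonal and off-diagonal entries $1/2$. It vanishes on their orthogonal complement.

Since $\|\Gamma\|=\cos(\pi/(H+2))<1$, the expected number of cycles is at most $\sum_{\ell\ge2}\operatorname{tr}\Gamma^\ell=O(1)$. This proves (i).

For (ii), restrict $\Gamma$ to the indices $h,\dots,H$ and bound connected pairs by walks. The bound is $n\,((I-\Gamma)^{-1})_{HH}$. This equals $n\chi_h$, by the Schur complement formula and the recursion for $\chi_k$.

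For (iii), breadth-first search is dominated by a branching process. A site in $V_{k-i}$ has $\mathrm{Pois}(1)$ children in $V_{k-i-1}$, if that set exists. If $i\ge1$, it also has $\mathrm{Pois}(1/4)$ children in $V_{k-i+1}$. Put $c_i=(2\cdot2^{-i}-4^{-i})/8$. Then
$$\ln(1+c_0)\ge\tfrac1{50}+c_1,\qquad \ln(1+c_i)\ge c_i-\frac{4^{-i}}{32}=c_{i+1}+\frac{c_{i-1}}4\quad(i\ge1).$$
Start the process from a site in $V_{k-i}$, and let $S'$ count its individuals in $V_k$. Induction on the number of generations gives $\mathbb Ee^{S'/50}\le1+c_i$. Take $i=0$. The two consequences follow from $S^2\le5000e^{S/50}$ and $S\le100e^{S/100}$. ∎

**Lemma 7.** *For large $n$, the clairvoyant's shortfall on Example 1 is at most $4^{-h}$.*

*Proof.* Run the matroid greedy algorithm on the waves in reverse order. For every $k$, it serves as many requesters as possible from the waves after $k$.

For a component $C$ of $G_{h+1}\cup\dots\cup G_H$, let $N_C$ count the last-wave requesters at its sites. The sites of $C$ can serve a spanning tree of $C$ and one such requester. The overflow is $Y=\sum_C(N_C-1)^+$.

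Since $(N_C-1)^+\le\binom{N_C}2$, Lemma 6(ii) gives $\mathbb EY\le P$. Adding any one requester changes $Y$ by at most $1$. The Poisson Poincaré inequality [LP17, Chapter 18] bounds the variance of such a function by the total expected number of arrivals, which is $O(n)$.

Sending the overflow to the pool thus fails for $O(\sqrt n)$ requesters in expectation. With Lemma 6(i), each wave after $h$ loses an $o(1)$ fraction.

Rejecting the last wave and one edge per cycle is feasible. So greedy rejects at most $\alpha n+O(1)$ requesters overall in expectation. Each wave $k\le h$ has expected size at least $4^hn$, and the claim follows. ∎

Now fix an online policy with shortfall at most $\delta$. Let $A_{\le k}$ be the graph of accepted requesters from waves $1,\dots,k$. It is independent of the later waves. Define
$$\xi_k=\frac1{n_k}\,\mathbb E\sum_C|C\cap V_k|^2,$$
where $C$ ranges over the components of $A_{\le k}$. In particular, $\xi_0=1$.

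**Lemma 8.** *Fix $T\ge1$ and put $\tau=113e^{-T/100}$. Then $\xi_k\ge\chi_k-k(2\tau+T^2\delta)-o(1)$ for all $k\le H$.*

*Proof.* We use induction on $k$. Condition on $A_{\le k-1}$. A *class* is the intersection of one of its components with $V_{k-1}$, provided this intersection has between $1$ and $T$ sites. Put $X=n_{k-1}^{-1}\sum_D|D|^2$, summed over the classes $D$. Lemma 6(iii) gives $\mathbb EX\ge\xi_{k-1}-\tau$.

Wave $k$ joins each class $D$ to each site of $V_k$ by an independent $\mathrm{Pois}(|D|/n_{k-1})$ number of edges. Fix $v\in V_k$ and an integer $L$. For $\ell\le L$, count the paths in this bipartite multigraph that start at $v$, visit $\ell$ classes and end in $V_k$. Their expected number is $(X/4)^\ell-O(1/n)$.

If two distinct such paths have the same endpoint, their union has at least as many edges as nodes. There are $O(n)$ choices for each node other than $v$, and each edge has mean $O(1/n)$. So the expected number of such pairs is $O(1/n)$.

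By Jensen's inequality, the component of $v$ in $A_{\le k-1}\cup G_k$ therefore contains, in expectation, at least
$$\sum_{\ell=0}^L(\mathbb EX/4)^\ell-O(1/n)$$
sites of $V_k$. The map $\xi\mapsto1/(1-\xi/4)$ is increasing and $1$-Lipschitz on $[0,2]$. Letting $L$ grow slowly with $n$, this expectation is at least $\chi_k-(\chi_{k-1}-\mathbb EX)^+-o(1)$.

Now remove the rejected edges of wave $k$. There are at most $\delta n_k$ of them in expectation. Components with at most $T$ sites of $V_k$ lose at most $T^2$ from $\sum_C|C\cap V_k|^2$ per rejected edge. Larger components contribute at most $\tau n_k$ in expectation, by Lemma 6(iii). Therefore
$$\chi_k-\xi_k\le(\chi_{k-1}-\xi_{k-1})^++2\tau+T^2\delta+o(1),$$
which completes the induction. ∎

**Proof of the main Theorem 3.** Choose $T=O(\log h)$ so that $\tau\le1/(48h^2)$. Suppose the policy has shortfall at most
$$\delta=\min\Big\{\frac1{24h^2T^2},\ \frac1{100C_0h^2}\Big\}.$$
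We have $\chi_H-\chi_h=h/((h+1)(h+2))\ge1/(3h)$. So Lemma 8 gives $\xi_H\ge\chi_h+1/(6h)-o(1)$.

A component $C$ of $A_{\le H}$ contains at least $|C|-1$ accepted requesters, and they can use only its sites. It can therefore serve at most one last-wave requester. Let $N_C$ count the last-wave requesters at $C$. At least $\sum_C(N_C-1)^+-P$ members of the last wave are rejected.

Given $A_{\le H}$, the variable $N_C$ is Poisson with mean $\beta=\alpha|C\cap V_H|$, and
$$\mathbb E(N_C-1)^+=\beta-1+e^{-\beta}\ge\beta^2/2-\beta^3/6.$$
By Lemma 6(iii), the expected number of rejections in the last wave is at least
$$\frac{\alpha^2n\,\xi_H}2-\frac{\alpha^3C_0n}6-P\ \ge\ \frac{\alpha^2n}{24h}-o(n).$$
This is a $1/(96C_0h^2)-o(1)$ fraction of that wave, which exceeds $\delta$ for large $n$. We have reached a contradiction.

So every online policy has shortfall $\Omega\big((h\ln h)^{-2}\big)$. Taking $h=\lceil\log_4(1/\varepsilon)\rceil$ and applying Lemma 7 proves the theorem. ∎
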